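# MINIMAX SIEVE ESTIMATORS FOR LONG-RANGE PAIR POTENTIALS AND LOCAL CHARACTERISTICS IN GIBBS RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## Summary

A Gibbs random field on $\mathbb Z^d$ with a pair potential of infinite range is observed once, on a cube of side $n$. We find the minimax rates for estimating the potential in $\ell^1$ and the local characteristics in the uniform norm. If the interaction at distance $r$ is at most $w(r)$, where $w$ is nonincreasing and has a finite logarithmic moment, the rate is $\sum_\xi\min\{w(\|\xi\|),n^{-d/2}\}$. This covers exponential decay and every summable power law. One estimator attains all these rates, in every phase, without knowing $w$ or any bound on the potential. In the planar model of Ji (1990) the rate is $(\log n)^2/n$. If only the tail sums of the potential are required to be $O(r^{-s})$, and the unobserved spins are arbitrary, the rate is $(n^{-d/2}+n^{-2s})^{s/(d+s)}$. In that case the unobserved spins determine the rate when $s<d/4$.

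*Key words and phrases:* Gibbs random fields, long-range interaction, sieves, minimax rate, adaptation, pseudo-likelihood.

*Abbreviated Title:* Minimax Estimation for Gibbs Random Fields.

*AMS subject classification:* primary 62M40, 62G05; secondary 62C20, 60G60, 82B20.

## 1. Introduction.

Gibbs random fields (GRF) describe a system of spins, or the grey levels of an image, through the conditional distribution at one site given all the others. These conditional distributions, the *local characteristics*, are determined by an interaction potential. The data usually consist of one configuration in a finite window, and this causes two difficulties. A potential may admit several GRF, which need be neither stationary nor mixing. Also, if the range is infinite, every observed spin may interact with spins that are not observed.

For finite-dimensional parameters, the pseudo-likelihood method of Besag (1975) overcomes the first difficulty; see Geman and Graffigne (1986) and Comets (1992). Ji (1990) treated an infinite-dimensional problem by the method of sieves. For exponentially decaying pair potentials on $\mathbb Z^2$, he estimated the local characteristics uniformly and the potential in $\ell^1$. His Theorems 3.1 and 3.2 bound the probability of a fixed error by $C\exp(-\alpha n^\beta)$, and his proofs give an exponent $\beta<1/2$. His sieve requires a known bound on the potential, and he posed the problem of removing this assumption. The theorems give no rate at which the error decreases.

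Later work has taken several directions. Csiszár and Talata (2006) recover a finite neighborhood from one realization. Lerasle and Takahashi (2011, 2016) and Galves, Orlandi and Takahashi (2015) allow infinite range, but use independent replicates. Verzelen (2010) obtains adaptive rates for stationary Gaussian fields. Coeurjolly and Lavancier (2017) treat parametric point processes of infinite range.

The closest quantitative result is that of Dagan, Daskalakis, Dikkala and Kandiros (2021). They consider a completely observed Ising model on $N$ sites, at any temperature, whose interaction matrix lies in a known $K$-dimensional space and obeys a known bound on its absolute row sums. For $K$ translation-invariant couplings, their Corollary 2 gives an $\ell^1$ error of order $K\sqrt{\log N/N}$. Dagan, Daskalakis, Dikkala, Goel and Kandiros (2021) allow unknown external fields when the interaction is known up to a scalar. Neither result covers an unknown potential that couples the data to unobserved spins.

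In this paper we determine the minimax rates for both of Ji's problems up to constant factors, in any dimension and for any finite state space. Our estimator needs no bound on the potential and adapts to its decay without a logarithmic loss. We also find when the unobserved spins matter. They do not affect the rate under a pointwise power-law bound, however slow the summable decay. Under a bound $r^{-s}$ on the tail sums, they can imitate an interaction that is not present, and the rate changes at $s=d/4$. To our knowledge these rates are new.

Several of our tools are borrowed. The concentration method is due to Chatterjee (2007). The analysis of an $\ell^1$ penalty follows the pattern of Bickel, Ritov and Tsybakov (2009), and its one-step correction follows Zhang and Zhang (2014) and van de Geer et al. (2014). Our correction is related to doubly robust estimation of odds ratios [Tchetgen Tchetgen, Robins and Rotnitzky (2010)] and to interaction screening [Vuffray et al. (2016)]. Block thresholding comes from wavelet estimation [Cai (1999)]. The lower bounds use the methods of Assouad and Le Cam [see Tsybakov (2009)], Dobrushin's coupling argument, the Hubbard–Stratonovich transformation, and moment matching by Gaussian quadrature [as in Wu and Yang (2020)].

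The results have two limitations.

(i) They are asymptotic. The constants and the required window sizes are far from practical values.

(ii) For tail sums with $s\le d/4$, our optimal estimator uses $s$. For $s<d/4$, the matching lower bound is proved for arbitrary external conditions, and not for infinite-volume GRF.

Section 2 describes the model, and Section 3 gives the estimator and the main results. Section 4 develops the probabilistic estimates. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists some remaining questions.

## 2. Mathematical model and preliminaries.

### 2.1 GRF induced by summable pair potentials.

Let $d\ge1$, and let $S$ be a set with $q\ge2$ elements. Let $\|\xi\|$ be the maximum norm on $\mathbb Z^d$, and put $B_r=\{\xi:\|\xi\|\le r\}$ and $B_r'=B_r\setminus\{0\}$. The symbol $|\cdot|$ denotes Euclidean norm, Frobenius norm or cardinality. For a configuration $x$, let $x^{i,a}$ be $x$ with $x_i$ replaced by $a$.

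Fix $e:S\to\mathbb R^{q-1}$ with

$$\sum_a e(a)=0,\qquad q^{-1}\sum_a e(a)e(a)^\top=I. \tag{2.1}$$

The constant 1 and the coordinates of $e$ form an orthonormal basis under the uniform law on $S$, and $|e(a)|^2=q-1$. Write $\sigma_i=e(x_i)$.

A *potential* is a pair $\theta=(h,J)$. Here $h\in\mathbb R^{q-1}$, and the $J(\xi)$ are square matrices of order $q-1$ with $J(0)=0$, $J(-\xi)=J(\xi)^\top$ and

$$\|\theta\|_1=|h|+\sum_\xi|J(\xi)|<\infty.$$

Its tail sums are $\tau_\theta(r)=\sum_{\|\xi\|>r}|J(\xi)|$. In a finite volume $\Lambda$, the Gibbs distribution with external condition $y$ is

$$P_{\theta,y}(x_\Lambda)\propto\exp\Big\{\sum_{i\in\Lambda}h\cdot\sigma_i+\sum_{\{i,j\}\cap\Lambda\ne\emptyset}\sigma_i^\top J(j-i)\sigma_j\Big\},\qquad x=y\text{ off }\Lambda. \tag{2.2}$$

The local characteristic at $i$ is $f_i=\exp\{u_i\cdot\sigma_i-\psi(u_i)\}$, where

$$u_i=u_i^\theta(x)=h+\sum_\xi J(\xi)\sigma_{i+\xi},\qquad \psi(u)=\log\sum_a\exp\{u\cdot e(a)\}. \tag{2.3}$$

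We write $f_\theta$ for the local characteristic at the origin. The function $\psi$ has bounded Hessian and is strongly convex on bounded sets. The set $\mathcal G(\theta)$ of infinite-volume GRF consists of the laws whose conditional distributions are (2.2); see Georgii (1988).

**Example 2.1.** Ji's model has single-site terms $h^\circ V(x_i)$ and pair terms $J^\circ(j-i)U(x_i,x_j)$, with $V$ known and $U$ known and symmetric. Up to additive constants,

$$V(a)=\mathsf v\cdot e(a),\qquad U(a,b)=\mathsf u\cdot(e(a)+e(b))+e(a)^\top\mathsf U e(b).$$

This is the case $J(\xi)=J^\circ(\xi)\mathsf U$ and $h=h^\circ\mathsf v+\mathsf u\sum_\xi J^\circ(\xi)$ of our model.

His conditions (A3) and (A4) imply $\mathsf U\ne0$. Indeed, if $U(a,b)=g(a)+g(b)$, then (A4) makes one point both maximize and minimize $g$, contrary to (A3). Therefore $(h^\circ,J^\circ)$ and $\theta$ are obtained from each other by bounded linear maps in $\ell^1$. When $V\equiv0$, the parameter $h^\circ$ does not enter the model and is omitted.

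**Lemma 2.1.** *For every potential,*

$$q^{-1}\|\theta\|_1\le\sup_x|u_0^\theta(x)|\le\sqrt q\,\|\theta\|_1.$$

*Consequently $\|f_\theta-f_{\theta'}\|_\infty\le C_q\|\theta-\theta'\|_1$. If both potentials have norm at most $M$, then also $\|\theta-\theta'\|_1\le C_{q,M}\|f_\theta-f_{\theta'}\|_\infty$.*

*Proof.* The upper bound on $u_0$ is immediate. Since $h$ is the mean of $u_0$ under independent uniform spins, $|h|\le\sup|u_0|$. Let $r_l(\xi)$ be row $l$ of $J(\xi)$. The function $a\mapsto r_l(\xi)\cdot e(a)$ has variance $|r_l(\xi)|^2$, so its oscillation is at least $2|r_l(\xi)|$. Oscillations at different sites add, which gives $\sum_\xi|r_l(\xi)|\le\sup|u_0|$. Summing over $l$ proves the lower bound.

The remaining claims follow because $f_\theta$ is Lipschitz in $u_0$, is bounded below in terms of $q$ and $M$, and satisfies $u_0(x)=q^{-1}\sum_a e(a)\log f_\theta(x^{0,a})$. □

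### 2.2 The estimation problems.

Let $n$ be odd, $\Lambda_n=B_{(n-1)/2}$ and $N=n^d$. From now on $P_{\theta,y}$ refers to the volume $\Lambda_n$. We observe $X_{\Lambda_n}$ but not $y$, and consider

(I) estimation of $f_\theta$ with loss $\|\cdot\|_\infty$;

(II) estimation of $\theta$ with loss $\|\cdot\|_1$.

For a class $\Theta$, the minimax risks in problem (II) are

$$R_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\sup_{P\in\mathcal G(\theta)}E_P\|\hat\theta-\theta\|_1,\qquad R_n^*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\sup_yE_{\theta,y}\|\hat\theta-\theta\|_1.$$

We use the same symbols in problem (I), where an estimator may be any function on $S^{\mathbb Z^d}$. The restriction of $P\in\mathcal G(\theta)$ to $\Lambda_n$ is a mixture of the $P_{\theta,y}$. Hence $R_n\le R_n^*$, and an upper bound that is uniform in $y$ holds for every GRF, stationary or not.

We consider two kinds of classes.

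*Envelope classes.* Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing, with $w(1)>0$ and $\sum_{\xi\ne0}w(\|\xi\|)\log\|\xi\|<\infty$. Put $W(r)=\sum_{\|\xi\|>r}w(\|\xi\|)$ and

$$\mathcal E(w)=\{\theta:\ |h|\le w(0),\ |J(\xi)|\le w(\|\xi\|)\ \ \forall\xi\}.$$

*Tail classes.* For $s,L>0$, put

$$\mathcal T(s,L)=\{\theta:\ |h|\le L,\ \tau_\theta(r)\le L(1+r)^{-s}\ \ \forall r\ge0\}.$$

A class $\Theta$ of either kind is bounded in $\|\cdot\|_1$ and satisfies

$$\sup_{\theta\in\Theta}\tau_\theta(r)=o(1/\log r),\qquad r\to\infty. \tag{2.4}$$

## 3. Main results.

### 3.1 Construction of $\hat\theta_n$ and $T_n$.

Let $m=\lfloor n/8\rfloor$ and $\lambda=N^{-1/2}\log N$. Let $k$ be the largest integer with $|B_k|\le\sqrt{\log N}$; we take $n$ large enough that $k\ge2$. Write $\operatorname{av}_r$ for the average over $i\in B_r$. Ties between minimizers are broken by any fixed rule.

*Step 1. A preliminary estimator.* This step adapts Ji's use of conditional frequencies. For $z\in S^{B_k}$, let $N_z$ be the number of $i\in B_m$ such that $X_{i+\zeta}=z_\zeta$ for all $\zeta\in B_k$. Put

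$$\bar u(z)=q^{-1}\sum_a e(a)\log\max\{N_{z^{0,a}},1\}.$$

Let $\bar\theta_n$ minimize $\max_z|u_0^{\theta'}(z)-\bar u(z)|$ over potentials $\theta'$ of range at most $k$. Set $\bar M=\|\bar\theta_n\|_1+2$.

*Step 2. Penalized pseudo-likelihood on a large sieve.* Let $\mathcal F$ be the list of functions

$$i\mapsto\cos\frac{2\pi\,l\cdot i}{6m+1},\qquad i\mapsto\sin\frac{2\pi\,l\cdot i}{6m+1},\qquad l\in B_{3m}.$$

A sieve parameter $\vartheta$ consists of a vector $h_0$, matrices $\Phi(\xi)$ for $\xi\in B_m'$, and vectors $h_\chi$ for $\chi\in\mathcal F$. No symmetry is imposed on $\Phi$. Define

$$u_i^\vartheta=h_0+\sum_{\xi\in B_m'}\Phi(\xi)\sigma_{i+\xi}+\sum_{\chi\in\mathcal F}h_\chi\chi(i),\qquad \mathcal L(\vartheta)=\operatorname{av}_{2m}\{\psi(u_i^\vartheta)-u_i^\vartheta\cdot\sigma_i\},$$

$$|\vartheta|_*=\sum_\xi|\Phi(\xi)|+\sum_\chi|h_\chi|,\qquad \|\vartheta\|_1=|h_0|+|\vartheta|_*.$$

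Only spins in $B_{3m}\subset\Lambda_n$ are used. Let $\check\vartheta$ minimize $\mathcal L(\vartheta)+\lambda|\vartheta|_*$ subject to $\|\vartheta\|_1\le\bar M$. Denote its matrices by $\check J(\xi)$ and its fields by $\check u_i$.

*Step 3. Correction of each coupling.* For two vectors $t_1,t_2$ and a matrix $t_3$, define a law $p_t$ on $S^2$ and a matrix $G$ by

$$p_t(a,b)\propto\exp\{t_1\cdot e(a)+t_2\cdot e(b)+e(a)^\top t_3e(b)\},\qquad G(a,b;t)=\frac{e(a)e(b)^\top}{q^2p_t(a,b)}.$$

For $\xi\in B_m'$, with $j=i+\xi$, put

$$\check t^{\,i}=\big(\check u_i-\check J(\xi)\sigma_j,\ \check u_j-\check J(-\xi)\sigma_i,\ \check J(\xi)\big),$$

$$\tilde J(\xi)=\check J(\xi)+\operatorname{av}_mG(X_i,X_j;\check t^{\,i}). \tag{3.1}$$

*Step 4. Selection of the lags.* List $B_m'$ in order of nondecreasing norm. Cut the list into consecutive blocks $D_1,D_2,\dots$ with $|D_l|=\lceil l^{1/4}\rceil$, except that the last block may be smaller. Retain $\tilde J$ on $D_l$ if

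$$\sum_{\xi\in D_l}|\tilde J(\xi)|>6A(\bar M)\,|D_l|\,N^{-1/2}. \tag{3.2}$$

Here $A$ is the function in Proposition 4.1, which depends only on $d$ and $q$. Set all other couplings to zero. Then average the matrix at $\xi$ with the transpose of the matrix at $-\xi$, and call the result $J^\dagger$.

Let $h^\dagger$ minimize $\mathcal L(h_0,J^\dagger,0)$ over $|h_0|\le\bar M$, and put $\theta^\dagger=(h^\dagger,J^\dagger)$. Our estimators are

$$\hat\theta_n=\begin{cases}\theta^\dagger,&\text{if }\|\theta^\dagger-\bar\theta_n\|_1\le1/\log k,\\ \bar\theta_n,&\text{otherwise,}\end{cases}\qquad\quad T_n=f_{\hat\theta_n}. \tag{3.3}$$

All the minimizations are convex. The following two paragraphs are motivation only.

**3.1.1 Why a correction step?** Interactions beyond distance $m$ perturb the field $u_i$ by up to a constant times $\tau_\theta(m)$. This may be much larger than the noise level $N^{-1/2}$. The statistic (3.1) is insensitive to first-order errors in the two fields, so their effect on each coupling is reduced to $\tau_\theta(m)^2$.

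**3.1.2 Why trigonometric terms?** For slowly decaying potentials, even $\tau_\theta(m)^2$ is too large. Under an envelope condition, however, the field produced by distant spins has Fourier coefficients of small $\ell^1$ norm, whatever those spins are. It can therefore be fitted along with the potential.

### 3.2 Rates of consistency and their optimality.

**Theorem 3.1.** (i) *For every potential $\theta$, every $\epsilon>0$ and every $0<\beta<d$,*

$$\sup_yP_{\theta,y}\big(\|T_n-f_\theta\|_\infty+\|\hat\theta_n-\theta\|_1>\epsilon\big)\le e^{-n^\beta}\qquad\text{for all large }n.$$

(ii) *Let $\Theta$ be an envelope class, or a tail class with $s>d/4$, and let $M=\sup_\Theta\|\theta\|_1$. There are $C=C(d,q,M)$ and $n_0=n_0(\Theta)$ such that, for $n\ge n_0$, all $\theta\in\Theta$ and all $y$,*

$$E_{\theta,y}\big[\|T_n-f_\theta\|_\infty+\|\hat\theta_n-\theta\|_1\big]\le C\min_{r\ge0}\Big\{\frac{|B_r|}{\sqrt N}+\tau_\theta(r)\Big\}. \tag{3.4}$$

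In the next two theorems, $\asymp$ means that the ratio is bounded above and below, for large $n$, by positive constants depending on the class.

**Theorem 3.2.** *For every envelope class, in both problems* (I) *and* (II),

$$R_n(\mathcal E(w))\asymp R_n^*(\mathcal E(w))\asymp\sum_{\xi\in\mathbb Z^d}\min\{w(\|\xi\|),N^{-1/2}\}. \tag{3.5}$$

*The estimators (3.3), which do not depend on $w$, attain this rate.*

The rate is $N^{-1/2}$ for finite range and $N^{-1/2}(\log N)^d$ for exponential decay. For $w(r)=L(1+r)^{-\alpha}$ it is $N^{-(\alpha-d)/(2\alpha)}$, for every $\alpha>d$.

**Theorem 3.3.** *For all $s,L>0$, in both problems* (I) *and* (II),

$$R_n^*(\mathcal T(s,L))\asymp\begin{cases}n^{-ds/(2(d+s))},&s\ge d/4,\\[2pt] n^{-2s^2/(d+s)},&s<d/4.\end{cases} \tag{3.6}$$

*For $s\ge d/4$, the risk $R_n(\mathcal T(s,L))$ has the same order.*

**Corollary 3.1.** *In Example 2.1, let $d=2$ and $\mathsf U\ne0$. Over the class $|h^\circ|\le C'$, $|J^\circ(\xi)|\le C'e^{-a\|\xi\|}$, with $C',a>0$, the minimax rate is $(\log n)^2/n$ both for the local characteristics and for $(h^\circ,J^\circ)$. It is attained without knowledge of $C'$ or $a$, by estimators that satisfy the bound in Theorem 3.1*(i) *for every $\beta<2$.*

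## 4. Conditionally centered sums and the consistency of $\bar\theta_n$.

In Sections 4 and 5 we fix $y$ and a potential with $\|\theta\|_1\le M$, and write $P=P_{\theta,y}$ and $\tau=\tau_\theta$. Functions of the configuration are regarded as functions of $x_{\Lambda_n}$. The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $d,q,M$.

For $I\subset\Lambda_n$, let

$$\partial_Ig(x)=\max\{|g(x)-g(x')|:x'=x\text{ off }I\},\qquad \partial_l=\partial_{\{l\}}.$$

The first lemma is a form of Theorem 1.5 of Chatterjee (2007). We include its short proof.

**Lemma 4.1.** *Let $F=\sum_i g_i$ be a finite sum of real functions with $E(g_i\mid X_{I_i^c})=0$. Put $\mathcal D=\sum_i(\partial_{I_i}g_i)(\partial_{I_i}F)$. Then $\|F\|_{L^{2p}}^2\le p\|\mathcal D\|_{L^p}$ for all integers $p\ge1$. If $\mathcal D\le v$ for a constant $v$, then $P(|F|>t)\le2e^{-t^2/v}$.*

*Proof.* Obtain $X^{(i)}$ from $X$ by resampling the spins in $I_i$ from their conditional law. The pair $(X,X^{(i)})$ is exchangeable. If $|\phi'|$ is convex, then $|\phi(a)-\phi(b)|\le\frac12|a-b|(|\phi'(a)|+|\phi'(b)|)$. Hence

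$$|EF\phi(F)|=\tfrac12\Big|\sum_iE\big[g_i(X)-g_i(X^{(i)})\big]\big[\phi(F(X))-\phi(F(X^{(i)}))\big]\Big|\le\tfrac12E\big[\mathcal D\,|\phi'(F)|\big].$$

For the moment bound, take $\phi(z)=z^{2p-1}$ and apply Hölder's inequality. Taking $\phi(z)=e^{tz}$ and integrating in $t$ gives $Ee^{tF}\le e^{vt^2/4}$, which implies the tail bound. □

Call a family of at most $N$ functions $g_i$ *$K$-regular* if $|g_i|\le K$ and $\sum_i\sup_x\partial_lg_i(x)\le K$ for every site $l$. Call it *regular* if it is $C$-regular. Call it *centered* if each $g_i$ has conditional mean zero given the spins outside some fixed set of at most two sites. For a centered $K$-regular family, $\mathcal D\le4NK^2$, so

$$P\Big(\Big|\sum_i g_i\Big|>t\Big)\le2e^{-t^2/(4NK^2)},\qquad \Big\|\sum_i g_i\Big\|_{L^{2p}}\le2K\sqrt{pN}. \tag{4.1}$$

We apply these notions entrywise to vectors and matrices. For each $\xi$, the families $(\sigma_{i+\xi})_i$ and $(u_{i+\xi})_i$ are regular, because $\sum|J|\le M$. Bounded nonrandom families are regular. A fixed smooth function of finitely many regular families is regular, because it is Lipschitz on bounded sets.

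**Lemma 4.2.** *Always $\|\bar\theta_n\|_1\le C\log N$. For $\beta<d$ and $n\ge n_0(d,q,M,\beta)$,*

$$P\big(\|\bar\theta_n-\theta\|_1>C(\tau(k)+1/k)\big)\le e^{-n^\beta}.$$

*Proof.* Comparison with the zero potential in Step 1, together with Lemma 2.1, gives $\|\bar\theta_n\|_1\le2q\max|\bar u|\le C\log N$.

Let $p_0=p_0(q,M)\in(0,1/2]$ be a lower bound for the local characteristics. Put $K=|B_k|$ and $t=(p_0/q)^K/(4k)$. For $z\in S^{B_k}$ and $\zeta\in B_k$, the family

$$g_i=\mathbf 1\{X_{i+\eta}=z_\eta\ \forall\eta\in B_k\setminus\{\zeta\}\}\,\big[\mathbf 1\{X_{i+\zeta}=z_\zeta\}-f_{i+\zeta}(X^{i+\zeta,z_\zeta})\big]$$

is centered and $CK$-regular. By (4.1), all these families satisfy $|\operatorname{av}_mg_i|\le t$, except on an event of probability at most

$$2Kq^K\exp(-cNt^2/K^2)=\exp(-N^{1-o(1)}).$$

Work outside this event. Write $\pi(z)=N_z/|B_m|$ and $\pi_\zeta(z)=\sum_a\pi(z^{\zeta,a})$. Then $\pi(z)\ge p_0\pi_\zeta(z)-t$. Some pattern has frequency at least $q^{-K}$, and every pattern is reached from it by at most $K$ single-site changes. Therefore

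$$\pi(z)\ge(p_0/q)^K-2t\ge2kt\qquad\text{for all }z.$$

Now take $\zeta=0$. Whenever $x_{B_k}=z$, we get

$$|\pi(z)/\pi_0(z)-f_\theta(x)|\le C\tau(k)+1/(2k).$$

Also $\pi(z)/\pi_0(z)\ge p_0-1/(2k)\ge p_0/2$ for large $n$. Taking logarithms and using (2.1) gives $\sup|\bar u-u_0^\theta|\le C(\tau(k)+1/k)$. The truncation of $\theta$ at range $k$ is a competitor in Step 1, so a bound of the same form holds for $\sup|u_0^{\bar\theta_n}-u_0^\theta|$. Apply Lemma 2.1. □

By construction, $\|\hat\theta_n-\bar\theta_n\|_1\le1/\log k\to0$. Lemmas 2.1 and 4.2 therefore prove *Theorem 3.1*(i).

For $j\in\Lambda_n$, put $\omega_j=\sigma_j/(qf_j)$. By (2.1),

$$E(\omega_j\mid X_{\{j\}^c})=0,\qquad E(\sigma_j\omega_j^\top\mid X_{\{j\}^c})=I. \tag{4.2}$$

Let $J_+(\xi)=|J(\xi)|+\mathbf 1\{\xi=0\}$. Changing the spin at $l$ changes $\omega_j$ by at most $CJ_+(j-l)$.

**Lemma 4.3.** *Fix $\xi,\eta$, and let $i$ range over a set for which $i+\xi$ and $i+\eta$ lie in $\Lambda_n$. Then*

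$$\omega_{i+\xi}\omega_{i+\eta}^\top=g_i+O(J_+(\xi-\eta)),$$

*where $(g_i)$ is centered and regular.*

*Proof.* If $\xi=\eta$, take $g_i=0$. Otherwise, in the formula for $\omega_{i+\eta}$, replace $u_{i+\eta}$ by $u_{i+\eta}-J(\xi-\eta)\sigma_{i+\xi}$. This changes $\omega_{i+\eta}$ by $O(|J(\xi-\eta)|)$ and removes its dependence on $X_{i+\xi}$. The resulting product is regular, and it is centered by (4.2). □

For $\xi\in B_m'$, $i\in B_m$ and $j=i+\xi$, the conditional law of $(X_i,X_j)$ given all other spins is $p_{t^i}$, where

$$t^i=\big(u_i-J(\xi)\sigma_j,\ u_j-J(-\xi)\sigma_i,\ J(\xi)\big).$$

Put

$$G_{i,\xi}=G(X_i,X_j;t^i),\qquad Z_\xi=\operatorname{av}_mG_{i,\xi}.$$

The $Z_\xi$ will be the leading errors of the $\tilde J(\xi)$. The following joint bound is what allows adaptation without a logarithmic loss.

**Proposition 4.1.** *There is a nondecreasing function $A\ge1$, depending only on $d$ and $q$, such that for every $D\subset B_m'$ with $1\le K=|D|\le N^{1/3}$,*

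$$\Big\|\sum_{\xi\in D}|Z_\xi|\Big\|_{L^{2K}}\le A(M)\,K\,N^{-1/2}.$$

*Proof.* We first record two facts about $G_{i,\xi}$. The probability $p_{t^i}(X_i,X_j)$ is $f_i$ times a factor that does not depend on $X_i$. By (4.2), $E(G_{i,\xi}\mid X_{\{i\}^c})=0$.

Next, $G_{i,\xi}-\omega_i\omega_j^\top$ is given by a smooth expression in $(\sigma_i,\sigma_j,t^i)$ that vanishes identically when $t_3^i=0$. This expression and its derivatives in the other variables are thus $O(|J(\xi)|)$. Hence the family $(G_{i,\xi}-\omega_i\omega_{i+\xi}^\top)_i$ is $C|J(\xi)|$-regular.

For $\xi\in D$, fix a matrix $s_\xi$ with one entry $\pm1$ and all other entries zero. Put

$$g_i=\sum_{\xi\in D}\operatorname{tr}(s_\xi^\top G_{i,\xi}),\qquad F=\sum_{i\in B_m}g_i,$$

$$Y_i=\mathbf 1\{i\in B_m\}\sum_{\xi\in D}s_\xi\omega_{i+\xi},\qquad Y_j'=\sum_{\xi\in D:\ j-\xi\in B_m}s_\xi^\top\omega_{j-\xi}.$$

By the second fact, $(g_i-\omega_i\cdot Y_i)_i$ is regular, uniformly in $D$.

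Consider the effect of changing one spin $l$ on the quadratic form $\sum_i\omega_i\cdot Y_i$. The terms linear in the increments of $\omega$ have coefficients $Y_j+Y_j'$. The quadratic term is at most $C(\sum J_+)^2\le C$. Each $Y_i$ changes by at most $C$. Thus

$$\partial_lF\le C+C\sum_jJ_+(j-l)(|Y_j|+|Y_j'|),\qquad \partial_ig_i\le C(1+|Y_i|).$$

Take $I_i=\{i\}$ in Lemma 4.1. The Cauchy–Schwarz inequality and Young's convolution inequality give

$$\mathcal D\le C\Big(N+\sum_j|Y_j|^2+\sum_j|Y_j'|^2\Big).$$

Expand the squares, and apply Lemma 4.3 and (4.1) to each pair of lags. Since $K^3\le N$,

$$\|\mathcal D\|_{L^K}\le CN+C\sum_{\xi,\eta\in D}\big(NJ_+(\xi-\eta)+\sqrt{KN}\big)\le CNK.$$

Lemma 4.1 now gives $\|F\|_{L^{2K}}\le CK\sqrt N$.

Finally, $\sum_D|Z_\xi|\le q|B_m|^{-1}\max F$, where the maximum is over at most $(2q^2)^K$ choices of $(s_\xi)$. Taking this maximum costs at most a factor $\sqrt2\,q$ in $L^{2K}$, and $|B_m|\ge cN$. □

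## 5. The rate of consistency of $\hat\theta_n$ and $T_n$.

Let $\theta$ belong to an envelope class or to a tail class with any $s>0$. In this section "large $n$" and $o(\cdot)$ are uniform over the class and over $y$. The field due to distant spins is

$$b_i=\sum_{\|\xi\|>m}J(\xi)\sigma_{i+\xi}.$$

**Lemma 5.1.** *If $\theta\in\mathcal E(w)$, then for every configuration there are vectors $h_\chi^*$ such that*

$$b_i=\sum_{\chi\in\mathcal F}h_\chi^*\chi(i)\quad(i\in B_{2m}),\qquad \sum_\chi|h_\chi^*|\le CW(m/2).$$

*Proof.* The complement of $B_m$ is tiled by the cubes $z+B_m$ with $z\in(2m+1)\mathbb Z^d\setminus\{0\}$. Fix such a $z$, with $\|z\|=(2m+1)t$. On its cube, $|J|\le w(mt)$.

For $l\in B_{3m}$, let $E_l(j)=\exp\{2\pi\sqrt{-1}\,l\cdot j/(6m+1)\}$. Write

$$\sigma_{z+j}=\sum_l\hat\sigma_lE_l(j)\quad(j\in B_{3m}),\qquad \hat J_l=\sum_{\xi\in B_m}J(z+\xi)E_l(\xi).$$

Parseval's identity gives $\sum_l|\hat\sigma_l|^2=q-1$ and $\sum_l|\hat J_l|^2\le Cm^{2d}w(mt)^2$. For $i\in B_{2m}$, the cube contributes $\sum_l\hat J_l\hat\sigma_lE_l(i)$ to $b_i$. By the Cauchy–Schwarz inequality, the norms of these coefficients sum to at most $Cm^dw(mt)$.

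For each $t\ge1$ there are at most $Ct^{d-1}$ cubes. The shell $m(t-\frac12)<\|\xi\|\le mt$ has at least $ct^{d-1}m^d$ points, and $w(\|\xi\|)\ge w(mt)$ on it. These shells are disjoint, so the total over all cubes is at most $CW(m/2)$. Take real parts. □

Define a comparison point $\vartheta^*=(h,J|_{B_m'},(h_\chi^*))$. In the envelope case the $h_\chi^*$ come from Lemma 5.1 and may be random. In the tail case they are zero. The remainder $r_i=u_i-u_i^{\vartheta^*}$ on $B_{2m}$ is $0$ in the first case and $b_i$ in the second. Put

$$\delta_n=\lambda^2+\lambda\sum_\xi\min\{|J(\xi)|,\lambda\}+\begin{cases}\lambda W(m/2)&\text{(envelope case)},\\ \tau(m)^2&\text{(tail case)}.\end{cases}$$

Then $|r_i|^2\le C\delta_n$. Splitting the sum at $\|\xi\|=n^{1/4}$ and using (2.4) shows that $\sum_\xi\min\{|J(\xi)|,\lambda\}=o(1/\log N)$. Therefore

$$\delta_n=o(N^{-1/2})\ \text{ on }\mathcal E(w),\qquad \delta_n\le o(N^{-1/2})+L^2(n/8)^{-2s}\ \text{ on }\mathcal T(s,L). \tag{5.1}$$

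Let $\lambda_0=N^{-1/2}(\log N)^{3/4}$, so that $\lambda_0=o(\lambda)$. Let $\mathcal A_n$ be the event on which

(a) $\|\bar\theta_n-\theta\|_1\le1/(2\log k)$;

(b) every centered regular family used in the proofs of Lemma 5.2 and Proposition 5.1 has an average of norm at most $\lambda_0$.

There are $O(N^2)$ such families, each indexed by at most two lags or members of $\mathcal F$. None involves an estimator or the $h_\chi^*$. Lemma 4.2, (2.4) and (4.1) give, for large $n$,

$$P(\mathcal A_n^c)\le N^{-2}. \tag{5.2}$$

On $\mathcal A_n$ we have $\|\theta\|_1+1\le\bar M\le M+3$. In particular, $\vartheta^*$ is feasible in Step 2 for large $n$.

Write $v=\check\vartheta-\vartheta^*$, with intercept $v_0$ and matrices $V(\xi)=\check J(\xi)-J(\xi)$, $\xi\in B_m'$. Put $\Delta_i=\check u_i-u_i^{\vartheta^*}$ and $Q=\operatorname{av}_{2m}|\Delta_i|^2$.

**Lemma 5.2.** *On $\mathcal A_n$, for large $n$,*

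$$Q+\lambda\|v\|_1+\sum_\xi|V(\xi)|^2\le C\delta_n.$$

*Proof.* Put $H=Q+\lambda|v|_*$ and $\Sigma=\sum_\xi|V(\xi)|^2$. Note that $\|v\|_1\le C$ and

$$|v_0|\le\sqrt Q+C|v|_*. \tag{5.3}$$

We first show that $\Sigma\le CH$. Let $Y_i=\sum_\xi V(\xi)\omega_{i+\xi}$ for $i\in B_{2m}$. By (4.2), the families

$$\omega_{i+\xi},\qquad \chi(i)\omega_{i+\xi},\qquad \sigma_{i+\eta}\omega_{i+\xi}^\top-\mathbf 1\{\eta=\xi\}I$$

are centered and regular. Expanding $\Delta_i\cdot Y_i$ in these families gives

$$\operatorname{av}_{2m}\Delta_i\cdot Y_i=\Sigma+O(\lambda_0\|v\|_1|v|_*)=\Sigma+O(H).$$

The families of Lemma 4.3 and Young's inequality give

$$\operatorname{av}_{2m}|Y_i|^2\le C\sum_{\xi,\eta}|V(\xi)||V(\eta)|\big(J_+(\xi-\eta)+\lambda_0\big)\le C(\Sigma+H).$$

By the Cauchy–Schwarz inequality, $\Sigma\le C\sqrt{H(\Sigma+H)}+CH$. Hence

$$\Sigma\le CH. \tag{5.4}$$

Now let $\varepsilon_i=\sigma_i-\nabla\psi(u_i)$. The families $\varepsilon_i$, $\chi(i)\varepsilon_i$ and $\varepsilon_i\sigma_{i+\xi}^\top$, for $\xi\in B_m'$, are centered and regular. Using (5.3), we obtain for large $n$

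$$|\operatorname{av}_{2m}\varepsilon_i\cdot\Delta_i|\le C\lambda_0\|v\|_1\le C\sqrt{\delta_nQ}+\tfrac12\lambda|v|_*.$$

All the fields lie in a bounded set, and $|\nabla\psi(u_i^{\vartheta^*})-\nabla\psi(u_i)|\le C\sqrt{\delta_n}$. Strong convexity of $\psi$ therefore gives

$$\mathcal L(\check\vartheta)-\mathcal L(\vartheta^*)\ge cQ-C\sqrt{\delta_nQ}-\tfrac12\lambda|v|_*. \tag{5.5}$$

Let $D=\{\xi\in B_m':|J(\xi)|>\lambda\}$, so that $\lambda^2|D|\le\delta_n$. By the triangle inequality and (5.4),

$$\begin{aligned}\lambda(|\check\vartheta|_*-|\vartheta^*|_*)&\ge\lambda|v|_*-2\lambda\Big(\sum_D|V(\xi)|+\sum_{B_m'\setminus D}|J(\xi)|+\sum_\chi|h_\chi^*|\Big)\\ &\ge\lambda|v|_*-C\sqrt{\delta_nH}-C\delta_n.\end{aligned} \tag{5.6}$$

The left sides of (5.5) and (5.6) have a nonpositive sum, because $\check\vartheta$ is a minimizer. Thus $H\le C\sqrt{\delta_nH}+C\delta_n$, and so $H\le C\delta_n$. Together with (5.3), (5.4) and $\lambda^2\le\delta_n$, this proves the lemma. □

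**Proposition 5.1.** *On $\mathcal A_n$, for large $n$,*

$$\max_{\xi\in B_m'}|\tilde J(\xi)-J(\xi)-Z_\xi|\le C\delta_n.$$

*Proof.* Fix $\xi$, and put $j=i+\xi$. Let $\nabla_1G_i,\nabla_2G_i,\nabla_3G_i$ be the derivatives of $G(X_i,X_j;t)$ with respect to $t_1,t_2,t_3$ at $t=t^i$. For any $t$ and any direction $\dot t$, there is a constant $c_{t,\dot t}$ such that

$$\begin{aligned}\sum_{a,b}p_t(a,b)\nabla G(a,b;t)[\dot t]&=-q^{-2}\sum_{a,b}e(a)e(b)^\top\big\{\dot t_1\cdot e(a)+\dot t_2\cdot e(b)+e(a)^\top\dot t_3e(b)-c_{t,\dot t}\big\}\\ &=-\dot t_3.\end{aligned}$$

The last equality follows from (2.1). Consequently the regular families $\nabla_1G_i$, $\nabla_2G_i$ and $\nabla_3G_i+\mathrm{Id}$ have conditional mean zero given the spins outside $\{i,j\}$.

The error in the plugged-in parameter is

$$\check t^{\,i}-t^i=\big(\Delta_i-V(\xi)\sigma_j-r_i,\ \ \Delta_j-V(-\xi)\sigma_i-r_j,\ \ V(\xi)\big).$$

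Since $i,j\in B_{2m}$ and $|B_{2m}|\le2^d|B_m|$, Lemma 5.2 gives $\operatorname{av}_m|\check t^{\,i}-t^i|^2\le C\delta_n$. Both parameters lie in a fixed bounded set. By Taylor's formula,

$$\operatorname{av}_mG(X_i,X_j;\check t^{\,i})=Z_\xi+\sum_{l=1}^3\operatorname{av}_m\nabla_lG_i[\check t_l^{\,i}-t_l^i]+O(\delta_n). \tag{5.7}$$

The difference $\check t_1^{\,i}-t_1^i$ is a linear combination of the regular families

$$1,\qquad \chi(i),\qquad \sigma_{i+\eta}\ \ (\eta\in B_m'\setminus\{\xi\}),\qquad b_i/\tau(m).$$

The last of these occurs only in the tail case with $\tau(m)>0$. The coefficients are random but do not depend on $i$, and their norms sum to at most $C(\|v\|_1+\sqrt{\delta_n})$.

None of the listed functions depends on $X_i$ or $X_j$. Their products with the entries of $\nabla_1G_i$ are therefore centered and regular. On $\mathcal A_n$, the term $l=1$ in (5.7) has norm at most

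$$C\lambda_0(\|v\|_1+\sqrt{\delta_n})\le C\delta_n.$$

The term $l=2$ is bounded in the same way, with $i$ and $j$ exchanged. The term $l=3$ equals $-V(\xi)+O(\lambda_0|V(\xi)|)=-V(\xi)+O(\delta_n)$. Substitute these bounds in (3.1) and use $\check J(\xi)-V(\xi)=J(\xi)$. □

The next lemma holds whatever rule is used to select the lags in Step 4.

**Lemma 5.3.** *For large $n$,*

$$E\|\hat\theta_n-\theta\|_1\le C\,E\big[\mathbf 1_{\mathcal A_n}\|J^\dagger-J\|_1\big]+CN^{-1/2}.$$

*Proof.* On $\mathcal A_n$ we claim that

$$|h^\dagger-h|\le C\big(\|J^\dagger-J\|_1+|\operatorname{av}_{2m}\varepsilon_i|\big).$$

If $\|J^\dagger-J\|_1\ge1$, this follows from $|h^\dagger|\le\bar M$. Otherwise $h_0\mapsto\mathcal L(h_0,J^\dagger,0)$ is $c$-strongly convex on the ball $|h_0|\le\bar M$, which contains $h$. Its gradient at $h$ has norm at most $C\|J^\dagger-J\|_1+|\operatorname{av}_{2m}\varepsilon_i|$, and the claim follows. By (4.1), $E|\operatorname{av}_{2m}\varepsilon_i|\le CN^{-1/2}$.

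If the second case of (3.3) occurs on $\mathcal A_n$, then $\|\theta^\dagger-\theta\|_1>1/(2\log k)\ge\|\bar\theta_n-\theta\|_1$. Hence $\|\hat\theta_n-\theta\|_1\le\|\theta^\dagger-\theta\|_1$ throughout $\mathcal A_n$. On $\mathcal A_n^c$ the loss is at most $C\log N$ by Lemma 4.2, and (5.2) applies. □

*Proof of Theorem 3.1*(ii). By (5.1), the bound in Proposition 5.1 is at most $N^{-1/2}$ for large $n$. For a block $D_l$, put

$$\mu_l=\sum_{D_l}|J(\xi)|,\qquad \nu_l=\sum_{D_l}|\tilde J(\xi)-J(\xi)|,\qquad t_l=3A(\bar M)|D_l|N^{-1/2}.$$

Before symmetrization, the loss on this block is at most

$$3\min\{\mu_l,t_l\}+2(\nu_l-t_l)_+. \tag{5.8}$$

To check this, note that a discarded block has loss $\mu_l\le2t_l+\nu_l\le3t_l+(\nu_l-t_l)_+$. A retained block has loss $\nu_l\le t_l+(\nu_l-t_l)_+$, and there $\mu_l+\nu_l>2t_l$ implies $t_l\le\min\{\mu_l,t_l\}+(\nu_l-t_l)_+$.

Let $t_l'=2A(\|\theta\|_1)|D_l|N^{-1/2}$. On $\mathcal A_n$ we have $t_l\le C|D_l|N^{-1/2}$ and $(\nu_l-t_l)_+\le(\sum_{D_l}|Z_\xi|-t_l')_+$. For large $n$, every block has at most $N^{1/3}$ elements. Apply Proposition 4.1 with $\|\theta\|_1$ in place of $M$, and use $(z-1)_+\le z^{2|D_l|}$ for $z\ge0$. This gives

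$$\sum_lE\Big(\sum_{D_l}|Z_\xi|-t_l'\Big)_+\le\sum_lt_l'\,4^{-|D_l|}\le CN^{-1/2}.$$

Let $r\le m$. Since $|D_l|\le l$, the blocks meeting $B_r$ contain at most $2|B_r|$ lags. Bound the minimum in (5.8) by $t_l$ on these blocks and by $\mu_l$ on the others. Lags outside $B_m$ contribute $\tau(m)\le\tau(r)$, and symmetrization does not increase the loss. Thus

$$E\big[\mathbf 1_{\mathcal A_n}\|J^\dagger-J\|_1\big]\le C\big(|B_r|N^{-1/2}+\tau(r)\big).$$

For large $n$ the minimum in (3.4) is attained at some $r\le m$, because $|B_m|N^{-1/2}\to\infty$. Lemmas 5.3 and 2.1 complete the proof. □

*Proof of the upper bounds in Theorems 3.2 and 3.3.* For Theorem 3.2, use (3.4) with the largest integer $r$ such that $w(r)>N^{-1/2}$. Then $|B_r|N^{-1/2}+W(r)$ equals the sum in (3.5).

For Theorem 3.3, put $\epsilon_n=n^{-d/2}+n^{-2s}$ and $r=\lfloor\epsilon_n^{-1/(d+s)}\rfloor$. For large $n$, $r\le\sqrt n\le m$. Replace (3.2) by the rule that retains exactly the lags in $B_r'$. Proposition 4.1 with $K=1$, Proposition 5.1, (5.1) and Lemma 5.3 bound the risk by a constant, depending on the class, times

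$$|B_r|\epsilon_n+(1+r)^{-s}\asymp\epsilon_n^{s/(d+s)}.$$

This is the rate in (3.6). For $s>d/4$, the unmodified estimators also attain it, by (3.4). □

## 6. Lower bounds on the rate of consistency.

Both lower bounds use a finite family of potentials with bounded norms. Given an estimator $T$ of $f_\theta$, choose the member $\theta'$ of the family that minimizes $\|T-f_{\theta'}\|_\infty$. For $\theta$ in the family, Lemma 2.1 gives $\|\theta'-\theta\|_1\le C\|T-f_\theta\|_\infty$. It therefore suffices to treat problem (II).

### 6.1 The bound due to sampling noise.

**Proposition 6.1.** *Let $U$ be as in Example 2.1, with $\mathsf U\ne0$. There are $c_0,c>0$, depending only on $U$, with the following property. Let $\delta$ be an even, finitely supported function on $\mathbb Z^d\setminus\{0\}$, with $0\le\delta\le c_0N^{-1/2}$ and $\sum\delta\le c_0$. Suppose $\Theta$ contains all the potentials with $h^\circ=0$ and $J^\circ(\xi)=J^\circ(-\xi)=\pm\delta(\xi)$. Then*

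$$R_n(\Theta)\ge c\sum_\xi\delta(\xi).$$

*Proof.* Take any even $J^\circ$ with $|J^\circ|\le\delta$. Consider its Gibbs distribution in a finite cube $\Lambda\supset\Lambda_n$ with free boundary. Changing the spin at $l$ changes the conditional law at $j$ by at most $C\delta(j-l)$ in total variation. Choose $c_0$ so that $Cc_0\le1/2$.

Condition on the spins in some set, in two ways that differ only at $l$. Couple the two single-site Gibbs samplers on the remaining sites by updating the same site with a maximal coupling. A stationary law of this coupled chain is a coupling of the two conditional distributions. Its disagreement probabilities $p_j$ satisfy

$$p_j\le C\delta(j-l)+C\sum_{j'\ne j}\delta(j-j')p_{j'}.$$

Summing over $j$ gives $\sum_jp_j\le1$.

Fix $\xi\ne0$, and let $H=\sum_{i,\,i+\xi\in\Lambda}U(X_i,X_{i+\xi})$. One spin changes $H$ by at most $C$. By the coupling, changing one conditioned spin changes a conditional expectation of $H$ by at most $2C$. Revealing the spins of $\Lambda_n$ one at a time thus gives a martingale with bounded increments, and

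$$\operatorname{Var}E(H\mid X_{\Lambda_n})\le CN.$$

For an event $B$ determined by $X_{\Lambda_n}$, the derivative of $P(B)$ with respect to the common value $J^\circ(\xi)=J^\circ(-\xi)$ is $\operatorname{Cov}(\mathbf 1_B,H)$. Its absolute value is at most $C\sqrt N$. Hence reversing the sign at $\pm\xi$ changes the law of $X_{\Lambda_n}$ by at most $C\delta(\xi)\sqrt N$ in total variation. This is at most $1/2$ if $c_0$ is small.

Let $\Lambda\uparrow\mathbb Z^d$ along a subsequence on which the distributions converge for each of the finitely many sign choices. The limits are GRF, since the range is finite, and they inherit the total variation bound. For two sign choices differing only at $\pm\xi$, the expected errors of any estimator of $J(\xi)$ therefore sum to at least $\delta(\xi)|\mathsf U|$. Average over the signs and sum over $\xi$. □

For $\mathcal E(w)$, take $\delta(\xi)=c\min\{w(\|\xi\|),N^{-1/2}\}$ on a sufficiently large cube with the origin removed, where $c$ is small. The potentials belong to the class, since their single-site coefficients are $O(\sum\delta)$. As $w(1)>0$, omitting the origin changes the sum in (3.5) by a bounded factor. This completes *the proof of Theorem 3.2*. The construction can be made inside the model of Example 2.1, so *Corollary 3.1* follows as well.

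For $\mathcal T(s,L)$, take $\delta=cN^{-1/2}$ on $B_R'$, where $R=N^{1/(2(d+s))}$. Then $\sum\delta\asymp cR^{-s}$, and the tail sums vanish for $r\ge R$. The potentials belong to the class when $c$ is small. Hence, for all $s>0$,

$$R_n(\mathcal T(s,L))\ge c\,n^{-ds/(2(d+s))}. \tag{6.1}$$

### 6.2 The bound due to the unobserved spins.

**Proposition 6.2.** *If $0<s<d/4$, then $R_n^*(\mathcal T(s,L))\ge c\,n^{-2s^2/(d+s)}$ for large $n$, where $c>0$ depends only on $d,q,s,L$.*

*Proof.* We construct a potential $\theta^1$ that couples the observed spins and a potential $\theta^0$ that does not. We then show that suitable external conditions make them indistinguishable.

*Step 1. Auxiliary objects.* Choose $z\in\mathbb R^{q-1}$ so that $z\cdot e(a)$ equals $1$ at one state, $-1$ at another, and $0$ at the rest. Write $t_i=z\cdot\sigma_i$.

Let $\varphi\ne0$ be a real even Schwartz function on $\mathbb R^d$ whose Fourier transform, with $2\pi$ in the exponent, is supported in $(-\frac12,\frac12)^d$. Put $\Gamma=\varphi*\varphi$, so that $\Gamma(0)>0$. A product of two translates of $\varphi$ has Fourier transform supported in $(-1,1)^d$. Poisson summation therefore gives

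$$\sum_{l\in\mathbb Z^d}\varphi(x-l)\varphi(x'-l)=\Gamma(x-x'),\qquad x,x'\in\mathbb R^d. \tag{6.2}$$

Fix an integer $p$ with $(p-2)s^2/(d+s)>d$. Let $\zeta$ have the law of the $p$-point Gauss–Hermite quadrature rule for the standard normal distribution. It is bounded and symmetric, and it has the normal moments up to order $2p-1$. The Hermite interpolant of $x\mapsto e^{ax}$ at the nodes has degree at most $2p-1$. It lies below that function, whose derivative of order $2p$ is nonnegative. Hence

$$\sum_{j<p}\frac{(a^2/2)^j}{j!}\le Ee^{a\zeta}\le e^{a^2/2},$$

and so

$$1-a^{2p}\le e^{-a^2/2}Ee^{a\zeta}\le1,\qquad a\in\mathbb R. \tag{6.3}$$

Put $C_1=1+\max|\zeta|\,\sup_x\sum_l|\varphi(x-l)|$. For a small constant $c_1\in(0,1]$, let

$$\kappa=c_1n^{-s},\qquad R=n^{2s/(d+s)},\qquad \rho=\kappa^2R^d=c_1^2n^{-2s^2/(d+s)}.$$

The constants $C$ below depend only on $d,q,s$ and the choices of $\varphi$ and $p$.

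*Step 2. The two potentials.* Put $\gamma(\xi)=\kappa^2\Gamma(\xi/R)$. Define $\theta^1$ by $J^1(\xi)=\gamma(\xi)zz^\top$ for $\xi\ne0$. Choose $h^1$ so that $h^1\cdot\sigma_i$ differs from $\frac12\gamma(0)t_i^2$ by a constant. Then $|h^1|\le C\kappa^2$ and

$$\tau_{\theta^1}(r)\le C\rho(1+r/R)^{-s}\le Cc_1^2(1+r)^{-s}.$$

Let $\xi_l=(ln,0,\dots,0)$ for $l\ge1$. Define $\theta^0$ by $h^0=0$ and $J^0(\pm\xi_l)=C_1\kappa2^{-l-1}zz^\top$, with all other couplings zero. Then

$$\tau_{\theta^0}(r)\le C\kappa2^{-r/n}\le Cc_1(1+r)^{-s}.$$

Fix $c_1$ so that both potentials belong to $\mathcal T(s,L)$. By Riemann sums, $\sum_{\xi\ne0}|\gamma(\xi)|\asymp\rho$. Also $\kappa=o(\rho)$. Thus, for large $n$,

$$\|\theta^1-\theta^0\|_1\ge c\rho. \tag{6.4}$$

Under $\theta^0$, no two sites of $\Lambda_n$ interact. The sites $i\pm\xi_l$, for $i\in\Lambda_n$ and $l\ge1$, are all distinct and lie outside $\Lambda_n$. Every number in $[-1,1]$ has the form $\sum_{l\ge1}\pm2^{-l}$. Consequently every law

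$$\mu(x)\propto\exp\Big\{\sum_{i\in\Lambda_n}\beta_i't_i\Big\}\qquad\text{with }\max_i|\beta_i'|\le C_1\kappa \tag{6.5}$$

equals $P_{\theta^0,y}$ for some $y$.

*Step 3. The two distributions.* Under $\theta^1$, the exterior produces the fields $\beta_i=\sum_{j\notin\Lambda_n}\gamma(j-i)t_j$. Choose the exterior $t_j$ as independent fair signs. Since $\sum\gamma^2\le C\kappa^2\rho$, Hoeffding's inequality bounds the probability that $\max_i|\beta_i|>\kappa$ by $2Ne^{-c/\rho}$, which tends to zero. We may thus fix $y$ with $\max_i|\beta_i|\le\kappa$. Let $\mu_1=P_{\theta^1,y}$.

For $l\in\mathbb Z^d$ and $i\in\Lambda_n$, put

$$c_{li}=\kappa\varphi(i/R-l),\qquad a_l=\sum_{i\in\Lambda_n}c_{li}t_i.$$

By (6.2), $\sum_la_l^2=\sum_{i,j\in\Lambda_n}\gamma(i-j)t_it_j$. This is at most $N$ for large $n$, and

$$\mu_1(x)\propto\exp\Big\{\sum_i\beta_it_i\Big\}\prod_le^{a_l^2/2}.$$

Let the $\zeta_l$ be independent copies of $\zeta$, and define

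$$\mu_0(x)\propto\exp\Big\{\sum_i\beta_it_i\Big\}\prod_lEe^{a_l\zeta}=E\exp\Big\{\sum_i\Big(\beta_i+\sum_lc_{li}\zeta_l\Big)t_i\Big\}.$$

The fields in the last expression are bounded by $C_1\kappa$. By (6.5), $\mu_0$ is a mixture of laws $P_{\theta^0,y'}$; the mixing law is that of $(\zeta_l)$, weighted by the partition function.

By (6.3), $\mu_0$ is proportional to $\Psi\mu_1$ for a function with $0<\Psi\le1$ and $1-\Psi\le\sum_la_l^{2p}$. In particular $\mu_0\ge\Psi\mu_1$. With $a_*=\sup_l|a_l|$, it follows that

$$\|\mu_0-\mu_1\|_{TV}\le E_{\mu_1}\sum_la_l^{2p}\le N\,E_{\mu_1}a_*^{2p-2}. \tag{6.6}$$

*Step 4. The size of $a_*$.* Under $\mu_1$, the conditional mean of $t_i$ given the other spins is $m_i=z\cdot\nabla\psi(u_i)$, where

$$u_i=h^1+z\Big(\beta_i+\sum_lc_{li}a_l-\gamma(0)t_i\Big).$$

Since $\nabla\psi(0)=0$, we have $|m_i|\le C\kappa(1+a_*)$. Let $a_l^\circ=\sum_ic_{li}(t_i-m_i)$. From $\sum_i|c_{li}|\le C\kappa R^d$ we get $|a_l-a_l^\circ|\le C\rho(1+a_*)$. As $a_*$ is finite and $\rho\to0$, for large $n$

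$$a_*\le2\sup_l|a_l^\circ|+C\rho. \tag{6.7}$$

Put $v_l=\sum_ic_{li}^2$. Then $v_l\le C\rho$ and $\sum_lv_l=N\gamma(0)\le N$. Apply Lemma 4.1 to $a_l^\circ$ with $I_i=\{i\}$. Here

$$\mathcal D\le C\sum_i|c_{li}|\Big(|c_{li}|+\sum_j|\gamma(i-j)||c_{lj}|\Big)\le Cv_l.$$

Therefore

$$E_{\mu_1}\sup_l|a_l^\circ|^{2p-2}\le C\sum_lv_l^{p-1}\le CN\rho^{p-2}.$$

Combining this with (6.6) and (6.7) gives $\|\mu_0-\mu_1\|_{TV}\le CN^2\rho^{p-2}$, which tends to zero by the choice of $p$.

For any estimator $\hat\theta$,

$$E_{\mu_0}\|\hat\theta-\theta^0\|_1+E_{\mu_1}\|\hat\theta-\theta^1\|_1\ge\|\theta^1-\theta^0\|_1\big(1-\|\mu_0-\mu_1\|_{TV}\big).$$

Each term on the left is at most the maximal risk over $\mathcal T(s,L)$ and all external conditions. The proposition follows from (6.4). □

Proposition 6.2 and (6.1) complete *the proof of Theorem 3.3*.

## 7. Concluding Remarks.

The known bound assumed by Ji (1990) is not needed, either for consistency or for the optimal rate. Exponential decay can be replaced by summability for consistency, and by a monotone envelope with a logarithmic moment for the optimal rate. The upper bounds use only the conditional distributions in the window, so they hold in every phase.

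Some questions remain. For $s<d/4$ we have shown only that the infinite-volume risk $R_n(\mathcal T(s,L))$ lies between the two rates in (3.6). The external conditions used in Proposition 6.2 need not be typical of any GRF, so a different argument is required there. It would also be useful to have a practical calibration of the threshold (3.2), and to extend the results to many-body interactions and to degraded observations.
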